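\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\slog}{slog}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{\bf Sharp Growth Thresholds in the Khasminskii-Type Theorem for Stochastic Evolution Delay Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the coefficients of a stochastic evolution delay equation on $V\subset H\subset V^*$ may grow in the $V$-norm of the delayed state if a Khasminskii-type existence theorem is to hold. For the class of time-dependent monotone operators with quadratic coercivity, a growth function $\Phi$ is admissible if and only if $\Phi(r)=O(r^{1+\epsilon})$ for every $\epsilon>0$. For the class of time-independent self-adjoint operators, and for $\Phi$ such that eventually $\Phi(r)\ge r^2$ and $\Phi(r)/r$ is nondecreasing, it is admissible if and only if every iterate of $\Phi$ is $O(e^r)$. The second criterion also governs the Dirichlet heat equation on an interval with a nonnegative noise coefficient depending on the delayed gradient, provided that this coefficient is initially positive at the boundary. If the coefficient grows like the $\theta$-th fractional iterate of the exponential and $1/\theta$ is not an integer, the solution lives for exactly $\lceil1/\theta\rceil$ delay periods.
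\end{abstract}

\section{Introduction}
An equation with a constant delay $\tau$ is usually solved by the method of steps: on each interval of length $\tau$ the delayed terms are known, and they are treated as data. In finite dimensions these data are bounded along each path, so their growth does not affect existence. For a stochastic partial differential equation each step may lose some integrability, and it is not clear how many steps can be made. A model problem is
\begin{equation}\label{model}
\begin{cases}
du(t,x)=u_{xx}(t,x)\,dt+G(u_x(t-\tau,x))\,dB(t),& t\ge0,\ x\in(0,\pi),\\
u(t,0)=u(t,\pi)=0,& t\ge0,\\
u(t,x)=\phi(t,x),& t\in[-\tau,0],
\end{cases}
\end{equation}
where $B$ is a real Brownian motion and $G$ grows faster than linearly.

In finite dimensions, Khasminskii-type theorems for stochastic delay equations are due to Mao \cite{M} and Mao and Rassias \cite{MR}. In a Gelfand triple $V\subset H\subset V^*$, Caraballo, Garrido-Atienza and Real \cite{CGR} treated Lipschitz delay terms. R\"ockner, Zhu and Zhu \cite{RZZ} admitted far more general drifts, under a coercivity condition that is linear in the delayed energy and with noise of linear growth. Bao, Mao and Yuan \cite[Theorem 3.1]{BMY} proved global existence for coefficients that are locally Lipschitz on $H\times H$, assuming that a radially unbounded Lyapunov function $U$ satisfies
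\begin{equation}\label{bmy}
\mathcal LU(t,x,y)\le\lambda_1[1+U(t,x)+U(t-\tau,y)+W(t-\tau,y)]-\lambda_2W(t,x).
\end{equation}
Here $y$ stands for the delayed state and $W\ge0$ is continuous on $\R_+\times H$.

However, the delayed term $y^2$ in the example motivating \cite{BMY} does not map $H=L^2$ into itself. Like most nonlinear terms, it has to be estimated through the norm $\|y\|$ of $V$. We therefore ask for which $\Phi$ the Khasminskii-type theorem extends to coefficients of size $\Phi(\|y\|)$, keeping the local Lipschitz condition on $H$ in the present state. We obtain three answers.

\begin{enumerate}
\item For the monotone operators of \cite{BMY}, with coercivity exponent $p\ge2$, it suffices that $\Phi(r)^2=O(r^{p+\epsilon})$ for all $\epsilon>0$. For $p=2$ this is also necessary. In particular, for $W=\|\cdot\|^2$, raising the delayed $W$ in \eqref{bmy} to any power larger than one permits explosion.
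\item For time-independent self-adjoint operators the threshold is much higher. Among the $\Phi$ for which eventually $\Phi(r)\ge r^2$ and $\Phi(r)/r$ is nondecreasing, the theorem holds exactly when every iterate $\Phi\circ\dots\circ\Phi$ is $O(e^r)$. Thus $\exp((\log r)^k)$ is admissible, while a half-exponential function is not.
\item The same criterion decides global existence for \eqref{model} when $G\ge0$, $G(r)=\Phi(|r|)$ for large $|r|$, $\phi$ is $C^1$ and $G(\phi_x(-\tau,0))>0$. If $\Phi$ has the growth of the $\theta$-th fractional iterate of $\exp$, with $1/\theta\notin\N$, then the lifetime is exactly $\lceil1/\theta\rceil\tau$, however small the data.
\end{enumerate}
We know of no earlier necessary and sufficient growth condition of this kind.

Several ingredients have precedents. Lemma \ref{meyers} is a self-improvement argument in the spirit of Gehring \cite{Ge}. Bechtel and Veraar \cite{BV} proved such a result for linear symmetric operators by interpolation; they also allow gradient noise in the present state, which we do not. Lemma \ref{smr} is stochastic maximal regularity \cite{K94,NVW}, and we go through the classical proof only because we need the size of its constant. In Theorem \ref{explode} the operator is fitted to a prescribed solution, as in the counterexamples to maximal regularity of \cite{Fa,BMV}. Theorems \ref{nonlocal} and \ref{life} start from two known kinds of irregularity: unbounded paths of $\ell^2$-valued Ornstein--Uhlenbeck processes \cite{IMMTZ}, and the roughness that noise creates at a Dirichlet boundary (see \cite{G} and its references). The new point is that the delay amplifies these logarithmic singularities by one application of $\Phi$ per step, and by essentially no more.

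Section 2 fixes the framework and the growth conditions. The existence theorem is proved in Section 3, and Section 4 shows that both of its growth conditions are sharp. Equation \eqref{model} is treated in Section 5.

\section{Preliminaries}
Let $V$ be a separable reflexive Banach space, densely embedded in a separable Hilbert space $H$. The norms of $V,H,V^*$ are $\|\cdot\|,\|\cdot\|_H,\|\cdot\|_*$, and $\beta\|\cdot\|_H\le\|\cdot\|$ for some $\beta>0$. Let $B$ be a $Q$-Wiener process with respect to a filtration $(\F_t)$ satisfying the usual conditions, and let $\mathcal L_2$ be the associated Hilbert--Schmidt space, with $\|g\|_2^2=\operatorname{trace}(gQg^*)$. We study
\begin{equation}\label{eq}
dx(t)=[A(t,x(t))+f(t,x(t),x(t-\tau))]\,dt+g(t,x(t),x(t-\tau))\,dB(t)
\end{equation}
with a deterministic initial datum $\psi\in C([-\tau,0];V)$. Throughout, $\Phi:\R_+\to[1,\infty)$ is continuous and nondecreasing.

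\begin{assumption}\label{asA}
The map $A:\R_+\times V\to V^*$ is measurable and hemicontinuous. There are $p\ge2$, $\alpha,\gamma>0$ and $\lambda\in\R$ such that
\begin{gather*}
2\langle A(t,x)-A(t,x'),x-x'\rangle\le-\alpha\|x-x'\|^p+\lambda\|x-x'\|_H^2,\\
\|A(t,x)\|_*\le\gamma\|x\|^{p-1}.
\end{gather*}
\end{assumption}

We call $A$ \emph{self-adjoint} if $A(t,x)=-\Lambda x$ for a fixed self-adjoint operator $\Lambda\ge\beta^2$ on $H$, with $V=D(\Lambda^{1/2})$ and $\|x\|=\|\Lambda^{1/2}x\|_H$. Then $p=2$.

\begin{assumption}\label{asf}
The maps $f:\R_+\times H\times V\to H$ and $g:\R_+\times H\times V\to\mathcal L_2$ are Borel. For every $h>0$ there is $L_h\ge1$ such that
\begin{gather*}
\|f(t,x,y)\|_H+\|g(t,x,y)\|_2\le L_h\Phi(\|y\|),\\
\|f(t,x,y)-f(t,x',y)\|_H+\|g(t,x,y)-g(t,x',y)\|_2\le L_h\Phi(\|y\|)\|x-x'\|_H
\end{gather*}
whenever $t,\|x\|_H,\|x'\|_H,\|y\|_H\le h$.
\end{assumption}

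\begin{definition}
Let $\sigma$ be a bounded stopping time. A \emph{strong solution on $[0,\sigma]$} is a continuous adapted $H$-valued process, equal to $\psi$ on $[-\tau,0]$, such that almost surely
\[
\int_0^\sigma\big(\|x(t)\|^p+\|f(t,x(t),x(t-\tau))\|_H+\|g(t,x(t),x(t-\tau))\|_2^2\big)\,dt<\infty
\]
and the integrated form of \eqref{eq} holds in $V^*$ on $[0,\sigma]$. A solution is \emph{global} if this holds for every constant $\sigma$. The equation \emph{breaks down by time $T$} if $\sigma\le T$ a.s.\ whenever there is a strong solution on $[0,\sigma]$. If there is also a strong solution on $[0,T]$, then $T$ is the \emph{lifetime}.
\end{definition}

No moments are required, so breakdown is a statement about paths. We use the same definition for \eqref{model}.

We recall the basic existence theorem \cite[Theorem 4.2.4]{LR}. Let Assumption \ref{asA} hold, let $x_0\in L^2(\Omega,\F_0;H)$, and let $f,g$ be progressively measurable with $E\int_0^T(\|f\|_H^2+\|g\|_2^2)\,dt<\infty$. Then
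\begin{equation}\label{lin}
dx=[A(t,x)+f(t)]\,dt+g(t)\,dB(t),\qquad x(0)=x_0,
\end{equation}
has a unique solution in $L^p(\Omega\times(0,T);V)\cap L^2(\Omega;C([0,T];H))$. It is a weak limit of Galerkin approximations in the first of these spaces. We also use Burkholder's inequalities \cite{B}: for a continuous Hilbert space valued martingale $M$ with $M_0=0$ and for $q\ge2$, each of $\|M_t\|_{L^q}$ and $\|\langle M\rangle_t^{1/2}\|_{L^q}$ is at most $q$ times the other.

A \emph{Lyapunov function} is a function $U\in C^{1,2}(\R_+\times H;\R_+)$ such that $U_x(t,\cdot)$ maps $V$ into $V$ and It\^o's formula holds along strong solutions, with drift
\[
\mathcal LU(t,x,y)=U_t+\langle A(t,x)+f(t,x,y),U_x\rangle+\tfrac12\operatorname{trace}\big(U_{xx}\,g(t,x,y)Qg^*(t,x,y)\big).
\]
The standard example is $U=\|x\|_H^2$; see \cite[Theorem 4.2.5]{LR}.

We now turn to the growth conditions. Write $\Phi^{[m]}$ for the $m$-th iterate of $\Phi$. The two conditions are
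\begin{align}
\Phi(r)^2&=O(r^{p+\epsilon})\quad\text{for every }\epsilon>0,\tag{P}\label{P}\\
\Phi^{[m]}(r)&=O(e^r)\quad\text{for every }m\in\N.\tag{I}\label{I}
\end{align}
We call $\Phi$ \emph{regular} if, for all large $r$, $\Phi(r)\ge r^2$ and $\Phi(r)/r$ is nondecreasing.

Growth between powers and exponentials is measured by the generalized logarithm \cite{CO}, defined by $\slog r=r$ on $[0,1]$ and $\slog r=1+\slog(\log r)$ for $r\ge1$. It is an increasing concave $C^1$ bijection of $\R_+$ whose derivative tends to zero. A function $F$ tending to infinity has \emph{order} $\theta$ if
\[
\slog F(r)-\slog r\to\theta\qquad(r\to\infty).
\]
The exponential has order one, and orders add under composition. The functions $Cr^k$ with $C,k>0$ have order zero, since they change $\log\log r$ by a bounded amount. Hence the order of a product is the larger of the orders of its factors.

Two recursions will bound the solution from above and from below. For constants $C_j\ge1$, put
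\begin{equation}\label{rec}
N_1(q)=C_1q^3,\qquad N_{j+1}(q)=C_{j+1}q^3\,\Phi\big(eN_j(17q^2)\big),
\end{equation}
and let $\Psi(r)=r^{-1/2}\Phi(r/2)$. We consider the following properties.
\begin{itemize}
\item[$(E_n)$] For every choice of the $C_j$, $\ \Phi(eN_j(q))=O(e^{\sqrt q})$ for $1\le j<n$.
\item[$(B_n)$] $\ell^{-1}\log\Psi^{[n]}(\ell^{1/3})\to\infty$ along some sequence of integers $\ell\to\infty$.
\end{itemize}

\begin{lemma}\label{arith}
Let $\Phi$ be regular.
\begin{enumerate}
\item[(a)] If \eqref{I} holds, then $(E_n)$ holds for all $n$.
\item[(b)] If \eqref{I} fails, then $(B_n)$ holds for some $n$.
\item[(c)] If $\Phi$ has order $\theta>0$, then $(E_n)$ holds when $(n-1)\theta<1$, and $(B_n)$ holds when $n\theta>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
All inequalities in this proof are meant for large arguments.

(a) Since $\Phi(r)\ge r^2$, the positive nondecreasing functions that are bounded by some iterate of $\Phi$ include the powers and are closed under products and compositions. Thus, for some $m$,
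\[
\Phi(eN_j(q))\le\Phi^{[m]}(q)\le\Phi^{[m+1]}(\sqrt q)=O(e^{\sqrt q}).
\]

(b) The function $\Psi$ is eventually nondecreasing and $\Psi(r)\ge r^{3/2}/4$. Hence $s=\Psi^{[2]}(r)\ge4r^2$, and
\[
\Psi^{[3]}(r)=s^{-1/2}\Phi(s/2)\ge s^{1/2}\Phi(r)/(2r)\ge\Phi(r).
\]
Choose $m$ and $r_i\to\infty$ with $\Phi^{[m]}(r_i)\ge e^{r_i}$, and put $\ell_i=\lfloor\sqrt{r_i}\rfloor$. Then $\Phi^{[3]}(\ell_i^{1/3})\ge\ell_i^{8/3}\ge r_i$, so $\Psi^{[3m+9]}(\ell_i^{1/3})\ge\exp(\ell_i^2)$.

(c) By induction $\Phi(eN_j(q))$ has order $j\theta$, while $e^{\sqrt q}$ has order one. This gives the first claim. Since $\Phi(r/2)^{1/2}\le\Psi(r)\le\Phi(r)$, the function $\Psi^{[n]}(\ell^{1/3})$ has order $n\theta$. If $n\theta>1$, it eventually exceeds $\exp(\ell^2)$, which has order one.
\end{proof}

\section{Khasminskii-Type Theorem}
\begin{theorem}\label{exist}
Let Assumptions \ref{asA} and \ref{asf} hold. Suppose that there are a Lyapunov function $U$ and a function $D\in C(\R_+\times H;\R_+)$ such that $\inf_{t\ge0}U(t,x)\to\infty$ as $\|x\|_H\to\infty$ and
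\begin{equation}\label{khas}
\mathcal LU(t,x,y)\le D(t,y)\,\Phi(\|y\|)^2\,[1+U(t,x)],\qquad(t,x,y)\in\R_+\times V\times V.
\end{equation}
Suppose also that either
\begin{enumerate}
\item[(i)] $\Phi$ satisfies \eqref{P}, or
\item[(ii)] $A$ is self-adjoint, and $\Phi$ is regular and satisfies \eqref{I}.
\end{enumerate}
Then \eqref{eq} has a unique global strong solution for every $\psi\in C([-\tau,0];V)$.
\end{theorem}

The proof needs three lemmas. The first serves case (i), and the other two serve case (ii) and Section 5.

\begin{lemma}\label{meyers}
Under Assumption \ref{asA} there is $\delta_0\in(0,1]$, depending only on $\alpha,\beta,\gamma,\lambda,p$, with the following property. If $0<\delta\le\delta_0$, $x_0\in V$ and $E\int_0^T(\|f\|_H^2+\|g\|_2^2)^{1+\delta}dt<\infty$, then the solution of \eqref{lin} satisfies $E\int_0^T\|x\|^{p(1+\delta)}dt<\infty$.
\end{lemma}

\begin{proof}
Let $x_n$ be the Galerkin approximations in finite-dimensional spaces $H_n\subset V$ containing $x_0$. Put
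\[
Y=\|x_n\|^p,\qquad F=\|x_n\|_H^2+\|f\|_H^2+\|g\|_2^2,\qquad\mu=P\otimes dt.
\]
The usual energy estimates bound $\int Y\,d\mu$ and $\int F^{1+\delta}d\mu$ uniformly in $n$. By weak lower semicontinuity it suffices to bound $\int Y^{1+\delta}d\mu$ uniformly in $n$. Note that $Y$ has continuous paths.

Let $r\ge r_0:=1+\|x_0\|^p$. For $v\in H_n$ with $\|v\|^p=r$, Assumption \ref{asA} and Young's inequality give
\begin{align*}
2\langle A(t,x_n)+f,x_n-v\rangle+\|g\|_2^2
&\le-\alpha Y+2\gamma Y^{1-1/p}r^{1/p}+C(r+F)\\
&\le-\tfrac\alpha2Y+C(r+F).
\end{align*}
Put $T_0=0$ and
\[
S_i=T\wedge\inf\{t\ge T_{i-1}:Y(t)\ge r\},\qquad T_i=T\wedge\inf\{t\ge S_i:Y(t)\le r/2\}.
\]
On $\{S_i<T\}$ we have $Y(S_i)=r$. It\^o's formula for $\|x_n(t)-x_n(S_i)\|_H^2$ therefore yields
\[
E\int_{S_i}^{T_i}Y\,dt\le K\,E\int_{S_i}^{T_i}(r+F)\,dt,
\]
with $K$ depending only on $\alpha,\beta,\gamma,\lambda,p$. Summing over $i$, we get
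\[
\int_{\{Y>r\}}Y\,d\mu\le K\int_{\{Y\ge r/2\}}(r+F)\,d\mu.
\]
Multiply by $\delta r^{\delta-1}$ and integrate over $r\in(r_0,R)$. With $Y_R=Y\wedge R$, this gives
\[
\int YY_R^\delta\,d\mu\le r_0^\delta\int Y\,d\mu+4K\delta\int YY_R^\delta\,d\mu+2K\int FY_R^\delta\,d\mu.
\]
Take $\delta_0=1\wedge(16K)^{-1}$ and use $2KFY_R^\delta\le\frac14YY_R^\delta+CF^{1+\delta}$. The terms containing $YY_R^\delta$ are finite and can be absorbed on the left. Now let $R\to\infty$.
\end{proof}

From now on $P_t$ denotes the Dirichlet heat semigroup on $(0,\pi)$.

\begin{lemma}\label{smr}
There is an absolute constant $C$ such that the following hold for $q\ge4$ and progressively measurable $g$.
\begin{enumerate}
\item[(a)] If $A=-\Lambda$ is self-adjoint and $z(t)=\int_0^te^{-(t-s)\Lambda}g(s)\,dB(s)$, then
\[
\|z\|_{L^q(\Omega\times(0,T);V)}\le Cq^3\|g\|_{L^q(\Omega\times(0,T);\mathcal L_2)}.
\]
\item[(b)] If $B$ is real and $z(t)=\int_0^tP_{t-s}g(s)\,dB(s)$, then $\|z_x\|_{L^q}\le Cq^3\|g\|_{L^q}$, the norms being taken on $\Omega\times(0,T)\times(0,\pi)$.
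\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma(s,r)=\|\Lambda^{1/2}e^{-r\Lambda}g(s)\|_2^2$ in (a), and $\Gamma(s,r)=|\partial_xP_rg(s)|^2$ in (b). By Burkholder's inequality it suffices to bound the $L^{q/2}$-norm of $\int_0^t\Gamma(s,t-s)\,ds$ by $Cq^3\|g\|_{L^q}^2$.

We test against $w\ge0$ of norm one in $L^{(q/2)'}$, extended by zero. The maximal function in time, $Mw(s)=\sup_{r>0}r^{-1}\int_s^{s+r}w$, has norm at most $Cq$ in that space. By Fubini's theorem and H\"older's inequality, it is enough to find $J$ with
\begin{equation}\label{dual}
\int_0^\infty w(s+r)\Gamma(s,r)\,dr\le C\,Mw(s)\,J(s),\qquad\|J\|_{L^{q/2}}\le Cq^2\|g\|_{L^q}^2.
\end{equation}

(a) By the spectral theorem, $\Gamma(s,r)=\int ae^{-2ar}\nu_s(da)$ for a measure $\nu_s$ of mass $\|g(s)\|_2^2$. Each kernel $ae^{-2ar}$ is decreasing in $r$ and has integral $1/2$. So \eqref{dual} holds with $J=\|g\|_2^2$.

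(b) Extend $g(s)$ to an odd function on $\R/2\pi\mathbb Z$, and let $\tilde P_r$ be the heat semigroup of this circle. For $r/2\le\rho\le2r/3$, Jensen's inequality and a comparison of Gaussian kernels give
\[
\Gamma(s,r)\le\tilde P_{r-\rho}\Gamma(s,\rho)\le\sqrt2\,\tilde P_\rho\Gamma(s,\rho).
\]
Averaging over $\rho$ and exchanging the integrals gives the first part of \eqref{dual}, pointwise in $x$, with $J(s)=\int_0^\infty\tilde P_\rho\Gamma(s,\rho)\,d\rho$.

For the second part, fix $s$ and $\omega$. Let $X$ be a stationary Brownian motion on the circle with generator $\partial_x^2$, defined on an auxiliary space. The martingale $\tilde P_{R-v}g(s)(X_v)$, $0\le v\le R$, has quadratic variation $2\int_0^R\Gamma(s,\rho)(X_{R-\rho})\,d\rho$. By reversibility, the conditional expectation of this quantity given $X_R$ is $2\int_0^R\tilde P_\rho\Gamma(s,\rho)(X_R)\,d\rho$. The inequalities of Jensen and Burkholder, followed by $R\to\infty$, give $\|J(s)\|_{L^{q/2}}\le Cq^2\|g(s)\|_{L^q}^2$. It remains to integrate over $s$ and $\omega$.
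\end{proof}

\begin{lemma}\label{comp}
Let $Y\ge0$ be a random variable and $N$ a positive nondecreasing function. If $\|Y\|_{L^q}\le N(q)$ and $\Phi(eN(q))\le Ce^{\sqrt q}$ for all $q\ge4$, then
\[
\|\Phi(Y)\|_{L^q}\le\Phi\big(eN(17q^2)\big)+C,\qquad q\ge4.
\]
\end{lemma}

\begin{proof}
Markov's inequality gives $P(Y>eN(m))\le e^{-m}$. Let $m_0=\lceil16q^2\rceil\le17q^2$. For $m\ge m_0$ we have $q\sqrt{m+1}\le m/2$. Hence
\[
E\big[\Phi(Y)^q;\,Y>eN(m_0)\big]\le\sum_{m\ge m_0}\Phi(eN(m+1))^qe^{-m}\le C^q\sum_{m\ge m_0}e^{-m/2}\le C^q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
We truncate as in \cite{BMY}. For an integer $h>\max\|\psi\|_H$, let $\pi_h$ be the radial projection onto the ball of radius $h$ in $H$. It is $1$-Lipschitz on $H$ and does not increase the $V$-norm. Put $f_h(t,x,y)=f(t\wedge h,\pi_hx,\pi_hy)$, and define $g_h$ in the same way. We first construct a global solution $x_h$ of the truncated equation.

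Suppose that $x_h$ is known on $[-\tau,j\tau]$, that $x_h(j\tau)\in L^2(\Omega;H)$, and that
\begin{equation}\label{need}
E\int_{-\tau}^{j\tau}\Phi(\|x_h(t)\|)^2dt<\infty.
\end{equation}
Put $k(t)=L_h\Phi(\|x_h(t-\tau)\|)\ge1$ on $[j\tau,(j+1)\tau]$. Given a progressive $H$-valued process $X$, solve \eqref{lin} on this interval with the data $f_h(t,X(t),x_h(t-\tau))$ and $g_h(t,X(t),x_h(t-\tau))$. For two inputs $X,X'$ with outputs $x,x'$, the drift of $\|x-x'\|_H^2$ is at most
\[
(|\lambda|+1)k^2\|x-x'\|_H^2+2k^2\|X-X'\|_H^2.
\]
By It\^o's formula, $X\mapsto x$ is thus a contraction for the norm whose square is
\[
E\int_{j\tau}^{(j+1)\tau}\exp\Big(-(|\lambda|+5)\int_{j\tau}^tk^2ds\Big)k(t)^2\|X(t)\|_H^2\,dt.
\]
Its fixed point extends $x_h$ to $[-\tau,(j+1)\tau]$. So we only need \eqref{need} for every $j$.

In case (i), put $\delta_j=2^{-j}\delta_0$. We claim that $E\int_{-\tau}^{j\tau}\|x_h\|^{p(1+\delta_j)}dt<\infty$. This is clear for $j=0$. By \eqref{P},
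\[
\Phi(r)^{2(1+\delta_{j+1})}\le C\big(1+r^{p(1+\delta_j)}\big).
\]
Hence the claim for $j$ implies \eqref{need}, and Lemma \ref{meyers} on $[0,(j+1)\tau]$ gives the claim for $j+1$.

In case (ii), we use the variation of constants formula. We have $\|e^{-t\Lambda}\psi(0)\|\le\|\psi(0)\|$ and $\|e^{-r\Lambda}v\|\le r^{-1/2}\|v\|_H$. Young's convolution inequality, Lemma \ref{smr}(a) and $\Phi\ge1$ then give
\begin{equation}\label{step}
\|x_h\|_{L^q(\Omega\times(-\tau,(j+1)\tau);V)}\le Cq^3\,\big\|\Phi(\|x_h\|)\big\|_{L^q(\Omega\times(-\tau,j\tau))},\qquad q\ge4.
\end{equation}
Here the measures are normalized and $C$ does not depend on $q$. For $j=0$ the right side is $O(q^3)$. If $(E_n)$ holds, then \eqref{step} and Lemma \ref{comp} show by induction that, for $1\le j\le n$, the process $x_h$ exists on $[-\tau,j\tau]$ and
\begin{equation}\label{Nj}
\|x_h\|_{L^q(\Omega\times(-\tau,j\tau);V)}\le N_j(q),\qquad q\ge4,
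\end{equation}
with suitable constants in \eqref{rec}. They also give \eqref{need} for $j<n$. By Lemma \ref{arith}(a), $n$ is arbitrary.

We now remove the truncation. Let $\sigma_h=h\wedge\inf\{t\ge0:\|x_h(t)\|_H\ge h\}$, so that $x_h$ solves \eqref{eq} on $[0,\sigma_h]$. Any other solution agrees with it on their common interval. Indeed, if the two agree up to $j\tau$, they have the same delayed argument on the next step. Their local Lipschitz constants are then a.s.\ square integrable by \eqref{need}, and the weighted It\^o estimate above applies after localization. Hence $\sigma_h$ increases to a limit $\sigma_\infty$, and the $x_h$ define a unique solution $x$ on $[0,\sigma_\infty)$.

Suppose that $\sigma_\infty>j\tau$ a.s., as is the case for $j=0$. Almost every path of $x$ agrees with some $x_h$ on $[-\tau,j\tau]$. So
\[
a(t)=D(t,x(t-\tau))\,\Phi(\|x(t-\tau)\|)^2
\]
is a.s.\ integrable on $[0,(j+1)\tau]$. By \eqref{khas}, the process $Z(t)=e^{-\int_0^ta\,ds}[1+U(t,x(t))]$, stopped at $\sigma_h\wedge(j+1)\tau$, is a nonnegative local supermartingale. Thus $EZ(\sigma_h\wedge(j+1)\tau)\le Z(0)$. On $\{\sigma_\infty\le(j+1)\tau\}$ we have $Z(\sigma_h)\to\infty$, so this event is null by Fatou's lemma. By induction, $\sigma_\infty=\infty$ a.s.
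\end{proof}

\begin{example}
On a bounded domain in $\R^3$, with Dirichlet conditions, consider
\[
du=[\Delta u+u^3(t-\tau)]\,dt+u^3(t-\tau)\,dB(t).
\]
Take $H=L^2$ and $V=H_0^1$. Sobolev's inequality gives $\|y^3\|_H\le C\|y\|^3$. Case (ii) applies with $\Phi(r)=1+r^3$ and $U=\|x\|_H^2$, so the solution is global for every $\psi\in C([-\tau,0];H_0^1)$.
\end{example}

\begin{remark}
With $\Phi\equiv1$, case (i) gives pathwise global existence under the hypotheses of \cite[Theorem 3.1]{BMY}, for deterministic data. The term $-\lambda_2W$ in \eqref{bmy} is not needed for this. The growth in the delayed state becomes a real restriction only when it is measured in $V$.
\end{remark}

\section{Non-Existence Theorems}
In the rest of the paper $B$ is real, $H=L^2(0,\pi)$, $V=H_0^1(0,\pi)$ with $\|v\|=\|v'\|_H$, and $e_k=\sqrt{2/\pi}\sin(k\,\cdot)$. Both equations of this section satisfy Assumptions \ref{asA} and \ref{asf} with $p=2$. For $U=\|x\|_H^2$ they also satisfy
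\begin{equation}\label{LU}
\mathcal LU(t,x,y)\le-2\|x\|^2+\Phi(\|y\|)^2,
\end{equation}
and hence \eqref{khas}. Of the hypotheses of Theorem \ref{exist}, only the alternative (i) or (ii) fails.

\begin{theorem}\label{explode}
Suppose that \eqref{P} fails for $p=2$. Then there are a time $T<2\tau$ and uniformly bounded linear operators $A(t):V\to V^*$ with $\langle A(t)v,v\rangle=-\|v\|^2$ such that the solution of
\[
dx(t)=A(t)x(t)\,dt+\Phi(\|x(t-\tau)\|)\,e_3\,dB(t),\qquad\psi\equiv e_1,
\]
exists on $[0,T)$ and satisfies $\limsup_{t\uparrow T}\|x(t)\|_H=\infty$ a.s.
\end{theorem}

\begin{proof}
Choose $\epsilon>0$ with $\limsup_{r\to\infty}\Phi(r)^2r^{-2-\epsilon}=\infty$. Then choose $\eta\in(0,1)$ so small that $4\eta/3<\tau$ and $\kappa:=1-\eta/\log2\ge2/(2+\epsilon)$. For $s\in[m,m+1]$, $m=0,1,\dots$, put
\[
\xi(s)=\cos\tfrac{\pi(s-m)}2\;e_{2^m}+\sin\tfrac{\pi(s-m)}2\;e_{2^{m+1}}.
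\]
On this interval $\|\xi\|_H=1$, $2^m\le\|\xi\|\le2^{m+1}$, and $\|\xi\|_*,\|\xi'\|_*\le2^{1-m}$. The solution of $s'=\|\xi(s)\|^2/\eta$, $s(0)=0$, reaches infinity at a time $t_*\le4\eta/3$.

For $t<t_*$ set $z=e^{-\eta s}\xi(s)$ and $b=z'-\Delta z$. Then $\frac d{dt}\|z\|_H^2=-2\|z\|^2$, that is, $\langle b,z\rangle=0$. The bounds on $\xi$ give $\|b\|_*\le C\eta^{-1}\|z\|$. Define
\[
A(t)v=\Delta v+\|z\|^{-2}\big(\langle b,v\rangle\Delta z-\langle\Delta z,v\rangle b\big),\qquad t<t_*,
\]
and put $A(t)=\Delta$ and $z(t)=0$ for $t\ge t_*$. The added term is skew, is uniformly bounded from $V$ to $V^*$, and annihilates $e_3$. Moreover $z\in C(\R_+;H)\cap L^2(\R_+;V)$, $z(0)=e_1$ and $z'=A(t)z$.

Let $T=\tau+t_*$. On $[0,T)$ the solution is $x=z+Xe_3$, where
\[
dX=-9X\,dt+\Phi(\|x(t-\tau)\|)\,dB(t),\qquad X(0)=0.
\]
The noise coefficient is continuous on $[0,T)$, and $\|x\|\ge\|z\|$. The function $s$ spends time at least $\eta4^{-m-1}$ in $[m,m+1]$, and during that time $\|z\|\ge e^{-1}2^{\kappa m}$. For large $r$, the set $\{\|z\|\ge r\}$ thus has measure at least $cr^{-2/\kappa}\ge cr^{-2-\epsilon}$. Consequently
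\[
\int_0^{t_*}\Phi(\|x(t)\|)^2dt\ge c\limsup_{r\to\infty}\Phi(r)^2r^{-2-\epsilon}=\infty.
\]
The quadratic variation of the continuous local martingale $e^{9t}X(t)$ therefore diverges as $t\uparrow T$. Hence $X$ is a.s.\ unbounded on $[0,T)$.
\end{proof}

\begin{remark}
Take $\Phi(r)=1+r^{1+\epsilon}$ and $W=\|\cdot\|^2$. Then \eqref{LU} gives
\[
\mathcal LU\le2[1+W(y)^{1+\epsilon}]-2W(x).
\]
So, for this $W$, the first power of the delayed term in \eqref{bmy} cannot be increased. The operator in the example depends on $\epsilon$.
\end{remark}

We next show that \eqref{I} is necessary in case (ii), even for an autonomous equation. Consider
\begin{equation}\label{nl}
dx(t)=\Delta x(t)\,dt+\Phi(\|x(t-\tau)\|)\,\zeta\,dB(t),\qquad\zeta\in H,\quad\|\zeta\|_H\le1.
\end{equation}

\begin{theorem}\label{nonlocal}
Let $\Phi$ be regular. If \eqref{I} fails, there are $\zeta$ and $n\in\N$ such that \eqref{nl} breaks down by time $n\tau$ for every $\psi\in C([-\tau,0];V)$. If $\Phi$ has order $\theta>0$ and $1/\theta\notin\N$, then $\zeta$ can be chosen so that the lifetime is $\lceil1/\theta\rceil\tau$ for every such $\psi$.
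\end{theorem}

Two observations will be used both here and in Section 5.

The first concerns conditional laws. Take a solution on $[0,\sigma]$, fix $n$, and put $\Omega_n=\{\sigma\ge n\tau\}$. Call $[(j-1)\tau,j\tau]$ the $j$-th step. For $j\le n$, let $g_j$ be the noise coefficient on that step, replaced by zero unless $\sigma\ge(j-1)\tau$ and the coefficient is square integrable over the step. The whole function $g_j$ is $\F_{(j-1)\tau}$-measurable, and no replacement occurs on $\Omega_n$. By locality of the stochastic integral, the solution agrees on $\Omega_n$ with
\[
P_{t-(j-1)\tau}\,x(\sigma\wedge(j-1)\tau)+\int_{(j-1)\tau}^tP_{t-s}g_j(s)\,dB(s).
\]
Given $\F_{(j-1)\tau}$, this process is Gaussian, and all conditional laws below refer to it. A Gaussian variable $X$ with variance $v>0$ and arbitrary mean satisfies
\begin{equation}\label{anti}
P(|X|\le a)\le a/\sqrt v.
\end{equation}

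The second concerns averages. If $\Phi$ is regular and $R$ is large, then $\Phi(y)\ge\Phi(R/2)(2y/R-1)$ for all $y\ge0$. Hence, for a function $Y\ge0$ on a set of finite positive measure,
\begin{equation}\label{avg}
\text{average of }Y\ge R\quad\Longrightarrow\quad\text{average of }\Phi(Y)\ge\Phi(R/2).
\end{equation}

For a large integer $\ell$ we shall write
\[
R_1=\ell^{1/3},\qquad R_{j+1}=\Psi(R_j)=R_j^{-1/2}\Phi(R_j/2)\ge R_j.
\]

\begin{proof}[Proof of Theorem \ref{nonlocal}]
The induction leading to \eqref{Nj} applies to \eqref{nl} without truncation, so $(E_n)$ gives a solution on $[0,n\tau]$. By Lemma \ref{arith}, it remains to show that $(B_n)$ implies breakdown by time $n\tau$ for some $\zeta$.

Take a sequence $\ell_i$ as in $(B_n)$, so sparse that $\sum_i\ell_i^{-2/7}\le1$, and set
\[
\zeta=\sum_i\ell_i^{-1/7}e_{2^{\ell_i}}.
\]
Fix $\delta\in(0,\tau)$, and let $\ell=\ell_i$ be large and $k=2^\ell$. For an interval $I$ of length $k^{-2}$, put
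\[
X_I=k^3\int_I\langle x(t),e_k\rangle\,dt.
\]
The average of $\|x\|$ over $I$ is at least $|X_I|$.

On the first step the factor $\Phi(\|x(t-\tau)\|)$ is deterministic and at least one. Let $I=[mk^{-2},(m+1)k^{-2}]\subset[0,\delta/2]$. Given $\F_{mk^{-2}}$, the variable $X_I$ is Gaussian with variance at least $c\ell^{-2/7}$. The conditional probability that $|X_I|\ge R_1$ is therefore at least $\exp(-C\ell^{20/21})$. The probability that this happens for none of these intervals is at most
\[
\big(1-\exp(-C\ell^{20/21})\big)^{\lfloor\delta4^\ell/2\rfloor},
\]
which tends to zero. Let $I_1$ be the first interval for which it happens.

Now let $j<n$. Suppose that $I_j$ lies in the $j$-th step, is chosen $\F_{j\tau}$-measurably, and satisfies $|X_{I_j}|\ge R_j$. Put $I_{j+1}=I_j+\tau+k^{-2}$. For $s\in I_j+\tau$,
\[
k^3\int_{I_{j+1}}e^{-k^2(t-s)}dt\ge e^{-2}k.
\]
By the stochastic Fubini theorem, the Cauchy--Schwarz inequality and \eqref{avg}, the variance of $X_{I_{j+1}}$ given $\F_{j\tau}$ is at least
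\[
e^{-4}\ell^{-2/7}k^2\int_{I_j}\Phi(\|x(s)\|)^2ds\ge e^{-4}\ell^{-2/7}\Phi(R_j/2)^2.
\]
By \eqref{anti}, the conditional probability that $|X_{I_{j+1}}|<R_{j+1}$ is at most $e^2\ell^{1/7}R_j^{-1/2}\le e^2\ell^{-1/42}$.

Thus on $\Omega_n$, outside an event whose probability tends to zero as $i\to\infty$, there is an interval $I_n\subset(n-1)\tau+[0,\delta]$ with $|X_{I_n}|\ge R_n$. By \eqref{avg},
\[
\int_{n\tau}^{n\tau+\delta}\Phi(\|x(t-\tau)\|)\,dt\ge4^{-\ell}\Phi(R_n/2)\ge4^{-\ell}\Psi^{[n]}(\ell^{1/3}).
\]
The right side tends to infinity by $(B_n)$, and the left side does not depend on $\ell$. So the left side is infinite a.s.\ on $\Omega_n$. Since $\delta$ is arbitrary and the noise coefficient is square integrable on $[0,\sigma]$, we get $\sigma\le n\tau$ a.s.
\end{proof}

\section{Exact Lifetime Theorem}
Equation \eqref{nl} is nonlocal and its profile $\zeta$ is rough. Neither feature is needed for breakdown: in \eqref{model} the boundary supplies the first singularity.

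\begin{theorem}\label{life}
Let $\Phi$ be regular, and let $G:\R\to\R_+$ be continuous with $G(r)=\Phi(|r|)$ for large $|r|$. Let $\phi\in C^1([-\tau,0]\times[0,\pi])$ vanish at $x=0$ and $x=\pi$, and assume that $G(\phi_x(-\tau,0))>0$.
\begin{enumerate}
\item[(a)] If \eqref{I} holds, then \eqref{model} has a unique global strong solution. If \eqref{I} fails, it breaks down by time $n\tau$, for some $n$ depending only on $\Phi$.
\item[(b)] If $\Phi$ has order $\theta>0$ and $1/\theta\notin\N$, then the lifetime is $T=\lceil1/\theta\rceil\tau$. Moreover, almost surely,
\begin{equation}\label{div}
\int_T^{T+\delta}\!\!\int_0^\pi x^m\,G(u_x(t-\tau,x))\,dx\,dt=\infty\qquad\text{for all }\delta\in(0,\tau),\ m\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Uniqueness holds step by step. We have $G\le C\Phi(|\cdot|)$ and $|\partial_xP_t\phi(0,\cdot)|\le\max|\phi_x|$. So Lemma \ref{smr}(b) gives \eqref{step} with $|u_x|$ in place of $\|x_h\|$, the norms now being taken over $x\in(0,\pi)$ as well. As in \eqref{Nj}, property $(E_n)$ yields a solution on $[0,n\tau]$.

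By Lemma \ref{arith} it remains to prove the following. If $(B_n)$ holds and $u$ is a solution on $[0,\sigma]$, then \eqref{div} holds with $T=n\tau$, a.s.\ on $\Omega_n$. The case $m=0$ then forces $\sigma\le n\tau$.

We may take $\delta<1\wedge\tau$ so small that
\begin{equation}\label{pos}
g_1(s,x)=G(\phi_x(s-\tau,x))\ge c_0>0\qquad\text{for }0\le s\le\delta,\ 0\le x\le\pi\sqrt\delta.
\end{equation}
Let $\ell\to\infty$ along the sequence in $(B_n)$. On $\Omega_n$, outside an event of probability $o(1)$, we have $\int_0^{n\tau}\|u\|^2dt\le2^\ell$.

\emph{Boxes.} A box of size $\rho$ is a set $I\times(\rho,2\rho)$, where $\rho$ is a negative power of $2$ and $I$ is an interval of length $\rho^2$. For such a $\rho\le2^{-\ell}$ and an interval $J\subset[0,n\tau]$ of length $\rho^2$, put
\[
X_{J,\rho}=\rho^{-3}\int_Ju(t,\rho)\,dt.
\]
By the boundary condition, this is the average of $u_x$ over $J\times(0,\rho)$. When $\int_0^{n\tau}\|u\|^2dt\le2^\ell$, the strip $J\times(0,\rho^5)$ contributes at most $\rho^{-3}\rho^{7/2}2^{\ell/2}\le1$ to it. Up to a null set, $J\times(\rho^5,\rho)$ is a finite disjoint union of boxes with sizes in $[\rho^5,\rho]$. Hence
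\begin{equation}\label{box}
|X_{J,\rho}|\ge R+1\ \Longrightarrow\ \text{$|u_x|$ has average at least $R$ on one of these boxes.}
\end{equation}
We always select the first such box in a fixed enumeration. If $J$ lies in the $j$-th step, the stochastic Fubini theorem shows that the variance of $X_{J,\rho}$ given $\F_{(j-1)\tau}$ is $\int_{(j-1)\tau}^{j\tau}\chi(s)^2ds$, where
\[
\chi(s)=\rho^{-3}\int_{J\cap(s,\infty)}\big(P_{t-s}g_j(s)\big)(\rho)\,dt\ge0.
\]

\emph{The first step.} Take $\rho=2^{-\ell}$ and $J=[\delta/2,\delta/2+\rho^2]$. Let $s\le\delta$ and $\rho^2\le r\le\delta$. By \eqref{pos} and $G\ge0$, we may compare $P_tg_1(s)$ with $c_0e^{-t/r}\sin(x/\sqrt r)$ on $(0,\pi\sqrt r)$. This gives
\[
\big(P_rg_1(s)\big)(\rho)\ge c_0e^{-1}\sin(\rho/\sqrt r)\ge c\rho/\sqrt r.
\]
Thus $\chi(s)\ge c(\delta/2-s)^{-1/2}$ for $0\le s\le\delta/2-\rho^2$, and $X_{J,\rho}$ has variance at least $c\ell$. By \eqref{anti}, $|X_{J,\rho}|\ge R_1+1$ with probability $1-O(\ell^{-1/6})$. Then \eqref{box} supplies a box $Q_1$ on which $|u_x|$ has average at least $R_1$.

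\emph{The later steps.} Let $j<n$. Suppose that $Q_j=I\times(\rho,2\rho)$ lies in the $j$-th step and is chosen $\F_{j\tau}$-measurably, and that $|u_x|$ has average at least $R_j$ on it. The proof of \eqref{avg} applies to $G$, so $G(u_x)$ has average at least $\Phi(R_j/2)$ on $Q_j$.

Put $J=I+\tau+2\rho^2$. For $s\in I+\tau$ and $t\in J$ we have $\rho^2\le t-s\le3\rho^2$. The kernel of $P_{t-s}$ dominates the Dirichlet heat kernel of $(0,4\rho)$. By scaling, its value at $(\rho,y)$ is at least $c/\rho$ for $\rho<y<2\rho$. Hence
\[
\chi(s)\ge c\rho^{-2}\int_\rho^{2\rho}G(u_x(s-\tau,y))\,dy,\qquad s\in I+\tau.
\]
By the Cauchy--Schwarz inequality, the conditional variance of $X_{J,\rho}$ is at least $c^2\Phi(R_j/2)^2$. By \eqref{anti}, the conditional probability that $|X_{J,\rho}|<R_{j+1}+1$ is at most $CR_j^{-1/2}\le C\ell^{-1/6}$. Outside this event, \eqref{box} supplies $Q_{j+1}$.

\emph{Conclusion.} On $\Omega_n$, outside an event of probability $o(1)$, we obtain a box $Q_n$ on which $|u_x|$ has average at least $R_n$. Its size is at least $2^{-5^n\ell}$. Its time interval lies in $(n-1)\tau+[0,\delta/2+3n4^{-\ell}]$, and hence in $(n-1)\tau+[0,\delta]$ for large $\ell$. The integral in \eqref{div}, with $T=n\tau$, is therefore at least
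\[
2^{-(m+3)5^n\ell}\,\Phi(R_n/2)\ge2^{-(m+3)5^n\ell}\,\Psi^{[n]}(\ell^{1/3}).
\]
This tends to infinity by $(B_n)$, so the integral is infinite a.s.\ on $\Omega_n$. Countably many $\delta$ and $m$ suffice, and the proof is complete.
\end{proof}

\begin{example}
For $\theta>0$, let $\exp_\theta(r)=\slog^{-1}(\slog r+\theta)$ be the $\theta$-th fractional iterate of the exponential. It has order $\theta$, so it eventually exceeds $r^2$. Concavity of $\slog$ gives $\exp_\theta'\ge1$. For $r\ge1$,
\[
\log\big(\exp_\theta(r)/r\big)=\exp_\theta(\log r)-\log r,
\]
which is therefore nondecreasing. Thus $\Phi=1\vee\exp_\theta$ is regular. Take
\[
G(r)=(r^2\wedge1)\exp_\theta(|r|),\qquad\theta=\frac2{2n-1},\qquad\phi(t,x)=\epsilon\sin x.
\]
Zero is an equilibrium of \eqref{model}, and the linearization at zero is the deterministic heat equation. For $n\ge2$, $G$ grows more slowly than $\exp(|r|^a)$ for every $a>0$. Nevertheless, by Theorem \ref{life}, the lifetime is exactly $n\tau$ for every $\epsilon\ne0$.
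\end{example}

\begin{remark}
In Theorem \ref{life}(b) the solution is continuous in $H$ up to and including $T$. What fails is the stochastic integral. The divergence in \eqref{div} occurs near $x=0$, so beyond $T$ this integral is undefined even after testing against $\sin x$. When $1/\theta$ is an integer, the proof gives existence on $[0,\tau/\theta]$ and breakdown by time $(1+1/\theta)\tau$; we do not determine the lifetime in that case.
\end{remark}

\begin{remark}
The breakdown is caused by the noise. If $dB(t)$ is replaced by $dt$ in \eqref{model}, the solution is global for every continuous $G$. Indeed, $\|\partial_xP_r\|_{L^\infty\to L^\infty}\le Cr^{-1/2}$ is integrable at zero, so a bounded gradient on one step produces a bounded gradient on the next.
\end{remark}

\end{document}
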